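# Covering Problems on Purely Scale-Free Hypergraphs: Correlation Decay and Exact Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted covering problems, including hitting set, set cover, multicover and partial cover, on uncorrelated random hypergraphs. Suppose that degrees and cardinalities follow pure power laws on $1,2,3,\dots$, with any exponents larger than 2. We prove that the influence of distant boundary conditions decays exponentially, uniformly over all temperatures and all distributions of independent costs and convex penalties. For bounded integer costs and penalties, with positive costs, an exact optimum can be found in nearly linear time with high probability. Both results follow from one explicit inequality involving only the degree and cardinality distributions. For unit costs, we prove that the size of the leaf-removal core is bounded in probability whenever the size-biased cardinality distribution is nonincreasing, for every degree distribution of finite mean.

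---

A hypergraph records which objects take part in which groups, such as authors in papers or metabolites in reactions. The minimum vertex cover (MVC) problem asks for the fewest vertices meeting every hyperedge. The minimum hyperedge cover (MHC) problem is the same question for the dual hypergraph. Both are NP-hard.

Coutinho, Zhou and Liu [1] approached them with a generalized greedy leaf removal (GLR), whose two domination rules also appear in work on railway networks [2, 3]. In three real hypergraphs they found tiny cores. The cores vanished after a random rewiring that kept degrees and cardinalities, but were large in Poisson hypergraphs with the same means. They attributed the small cores to the two distributions and asked for an explanation.

For Poisson graphs, leaf removal fails above mean degree $e$ [4], and cavity calculations find glassy phases for covering problems on regular hypergraphs [5, 6]. For pure power-law graphs, nonrigorous calculations indicate that unweighted vertex cover and dominating set are easy [7–9]. The closest rigorous result is due to Jonckheere and Sáenz [10]: a greedy algorithm is asymptotically optimal for unweighted independent set on pure power-law graphs of exponent larger than 3. Unweighted vertex cover is also solvable in polynomial time on hyperbolic random graphs [11]. With weights, correlation decay is known for particular cost distributions at small degree [12, 13].

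Here we show that the easiness of purely scale-free hypergraphs extends far beyond unit costs and leaf removal. It holds for a whole family of weighted problems, at arbitrarily large mean degree and with infinite variance.

Let $P_{\rm n}$ and $P_{\rm h}$ be distributions on the positive integers, with finite means $c$ and $d$. The random hypergraph $\mathcal H_N$ has $N$ vertices, with prescribed degrees and cardinalities in the supports of $P_{\rm n}$ and $P_{\rm h}$. Their empirical distributions and means converge to those of $P_{\rm n}$ and $P_{\rm h}$. Vertex stubs are matched to hyperedge stubs uniformly at random. A matched pair is an *incidence*, and repeated incidences count with multiplicity.

A selection $x\in\{0,1\}^N$ has energy

$$
E(x)=\sum_v w_vx_v+\sum_e f_e\Big(\sum_{v\in e}x_v\Big). \tag{1}
$$

The costs $w_v$ are i.i.d. real numbers. The penalties $f_e$ are i.i.d. convex nonincreasing functions on $\{0,1,\dots\}$, finite except that $f_e(0)=\infty$ is allowed. Costs, penalties and wiring are independent. At temperature $T>0$, a selection has weight $e^{-E(x)/T}$.

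We speak of *integer data with bound $W$* if $w_v\in\{1,\dots,W\}$ and $f_e$ takes values in $\{0,\dots,W\}$, with $f_e(0)\ge1$ and $f_e(W)=0$. This includes partial cover, where an uncovered hyperedge pays a fine. It also includes weighted MVC and multicover with bounded demands $b_e\ge1$. For these, take $f_e(i)=w_{\max}\max(b_e-i,0)$. An optimum can then be completed, without raising its energy, until every $e$ is covered $\min(b_e,|e|)$ times.

Define the excess distributions and three auxiliary quantities by

$$
q_k=\frac{(k+1)P_{\rm n}(k+1)}{c},\qquad h_k=\frac{(k+1)P_{\rm h}(k+1)}{d},
$$

$$
\bar q_k=\sum_{j\ge k}q_j,\qquad a_k=\sup_{j\ge k}jh_j,\qquad \varphi(z)=z\ln\frac1z .
$$

Let $r_{\max}\le\infty$ be the largest cardinality. We attach one index to each distribution:

$$
A=\sup_{k\ge1,\ q_k>0}\frac{kq_k}{\varphi(\bar q_k)},\qquad
B=\min\left\{r_{\max}-1,\ \sup_{m\ge1}\frac{\sum_{k=1}^m a_k/k}{\sum_{k=0}^m h_k}\right\}.
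$$

An empty supremum is $0$, and a positive number divided by $0$ is $\infty$. Our condition is

$$
A<\infty,\qquad B<\infty,\qquad AB<1. \tag{2}
$$

It holds in each of the following cases (SI Sec. II).

* **(a)** $P_{\rm n}(k)\propto k^{-\gamma}$ for $k\ge1$, with $\gamma>2$. Either $r^2P_{\rm h}(r)$ is nonincreasing on $r\ge2$, or $r_{\max}\le3$.
* **(b)** $P_{\rm n}(k)\propto k^{-\gamma}e^{-k/\kappa}$ for $k\ge1$, with $\gamma\ge1$ and $0<\kappa<\infty$. Either $r^2P_{\rm h}(r)$ is nonincreasing on $r\ge1$, or $r_{\max}\le2$.

For the MHC versions, interchange the two distributions. If both are pure power laws with exponents above 2, case (a) applies to the hypergraph and to its dual.

Locally, $\mathcal H_N$ is a Galton–Watson tree. The cavity message $Y$ of a branch beginning with a hyperedge is the free energy that the branch saves when its parent vertex is selected. Let $Y_\ell^-$ and $Y_\ell^+$ be its extreme values over all boundary messages at depth $2\ell$.

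**Theorem 1.** *Assume (2). There is a constant $C_0$, depending only on $P_{\rm n}$ and $P_{\rm h}$, such that for all distributions of costs and penalties, all $T\ge0$ and all $\ell\ge1$,*

$$
\sup_{t\ge0}\ \mathbb P\big(Y_\ell^-\le t<Y_\ell^+\big)\le C_0\,(AB)^{\ell-1}. \tag{3}
$$

*Hence, for every $T>0$, the limiting tree almost surely has a unique Gibbs measure. Moreover, two uniformly chosen vertices of $\mathcal H_N$ are asymptotically independent under its Gibbs measure.*

Thus no choice of costs, demands or positive temperature breaks replica symmetry. The proof follows the tail probabilities of messages. Suppose their logarithms change by at most $\Delta$. After a vertex, a tail probability $z$ changes by at most $A\Delta$ on the scale $\ln\ln(1/z)$. After the next hyperedge, the logarithms change by at most $AB\Delta$. Costs and temperature never enter these estimates.

Correlation decay ordinarily gives only approximate optima. We obtain exact ones by extending leaf removal: an incidence is cut as soon as a bounded tree-like neighborhood determines its message.

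**Theorem 2.** *Assume (2) and integer data with bound $W$. Assume also that $P_{\rm n}(k)>0$ for some $k>W$, as in cases (a) and (b). There is a deterministic algorithm that always returns an exact minimizer of (1), and that runs on $\mathcal H_N$ in time $N(\ln N)^{O(1)}$ with probability tending to one. The algorithm and the constants depend on the distributions, but not on $N$.*

For the unweighted problems of Ref. [1], a weaker decay condition on one distribution alone is enough. Write $O_P(1)$ for a quantity bounded in probability as $N\to\infty$.

**Theorem 3.** *If $rP_{\rm h}(r)$ is nonincreasing on $r\ge1$, then for every $P_{\rm n}$ the GLR core of $\mathcal H_N$ for the MVC problem has size $O_P(1)$. Dually, if $kP_{\rm n}(k)$ is nonincreasing on $k\ge1$, then for every $P_{\rm h}$ the core for the MHC problem has size $O_P(1)$.*

For power-law cardinalities with an exponential cutoff, Theorem 3 needs exponent at least 1, whereas case (a) needs exponent at least 2. The second requirement cannot be lowered.

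**Theorem 4.** *Let $\gamma_{\rm h}<2$ and $\gamma>2+1/(2-\gamma_{\rm h})$. Take $P_{\rm n}(k)\propto k^{-\gamma}$ and $P_{\rm h}(r)\propto r^{-\gamma_{\rm h}}e^{-r/\kappa}$ on the positive integers. For every sufficiently large $\kappa$, there is a partial cover problem with constant costs for which, at $T=0$, the left side of (3) does not tend to zero.*

These results explain the absence of cores, and the tractability of weighted covering, within the degree-preserving model of Ref. [1]. Our conditions concern the whole distributions, and a power-law tail alone is insufficient: if all degrees and cardinalities are at least two, there is no leaf to remove. We have not treated clustered wiring or costs correlated with degrees. Exact optimization with continuous costs also remains open.

---

# Supplementary Information

## Organization

Section I sets up the cavity recursion, and Sec. II verifies cases (a) and (b). Sections III–VI prove Theorems 1–4 in turn.

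Several ingredients are borrowed. Bracketing messages between extreme boundary conditions is standard [12, 14]. The distance in Sec. III is Thompson's metric [15], applied to tail functions. Differential inequalities involving $z\ln(1/z)$ come from reliability theory [16]. Conditioning on message histories, and deducing subcriticality from stability, follow the analysis of Warning Propagation in Ref. [17]. The theorem there assumes superexponential degree tails, so we prove what we need directly.

## I. The cavity recursion

A *branch* is an alternating Galton–Watson tree. A hyperedge has $k$ children with probability $h_k$, and a vertex has $k$ children with probability $q_k$. Nodes carry independent costs and penalties.

We use the standard local convergence of the configuration model. For each fixed radius, the empirical distribution of neighborhoods of incidences converges in probability. The limit consists of independent vertex and hyperedge branches with their roots joined. Seen from a vertex, the limit has a $P_{\rm n}$-distributed number of hyperedge branches. This follows by exploring from two random starting points, and uses only convergence of the distributions and their means.

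A vertex whose children send $Y_1,\dots,Y_k\in[0,\infty]$ sends

$$
U=Y_1+\dots+Y_k-w. \tag{4}
$$

For $T>0$, a hyperedge whose children send $U_1,\dots,U_k$ sends

$$
Y=T\ln\frac{\mathbb E_\nu\, e^{-f(\nu+1)/T}}{\mathbb E_\nu\, e^{-f(\nu)/T}}. \tag{5}
$$

Here $\nu$ is a sum of independent Bernoulli variables with means $p_j=1/(1+e^{-U_j/T})$. Put $X_j=\max(-U_j,0)$. As $T\to0$, the rule becomes

$$
Y=g(0)-g(1),\qquad g(i)=\min_{S\subseteq\{1,\dots,k\}}\Big[f(i+|S|)+\sum_{j\in S}X_j\Big]. \tag{6}
$$

At every temperature the hyperedge rule has the following property.

**(M)** *$Y$ is nonnegative, symmetric in its inputs and nonincreasing in each of them. Adding a child cannot increase it.*

Nonnegativity holds because $f$ is nonincreasing. The sequence $e^{-f(i)/T}$ is log-concave. Averaging over all Bernoulli variables but the $j$th preserves log-concavity, and gives a sequence $F$. Then

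$$
e^{Y/T}=\frac{(1-p_j)F(1)+p_jF(2)}{(1-p_j)F(0)+p_jF(1)}
$$

is nonincreasing in $p_j$, and $p_j=0$ amounts to deleting that child. The case $T=0$ follows by taking the limit.

Set $Y_0^-=0$ and $Y_0^+=\infty$. By (M), $Y_{\ell+1}^{\pm}$ is obtained by applying the two rules to the values $Y_\ell^{\mp}$ at the grandchildren. The intervals $[Y_\ell^-,Y_\ell^+]$ are nested. We write $\Phi Y$ for the root message when the grandchildren send independent copies of $Y$.

## II. The indices of power laws

### A. Cardinalities

If $r^2P_{\rm h}(r)$ is nonincreasing on $r\ge2$, then $(k+1)h_k$ is nonincreasing on $k\ge1$. Hence $a_k\le(k+1)h_k\le2kh_k$, and $B\le2$.

If the monotonicity starts at $r=1$, then $a_k\le(k+1)h_k\le kh_{k-1}$, and $B\le1$.

Also $B\le r_{\max}-1$. It therefore suffices to prove $A<1/2$ in case (a) and $A<1$ in case (b).

### B. Degrees

In case (a), put $\epsilon=\gamma-2$, $r=k+1$ and $\zeta_r=\sum_{j\ge r}j^{-1-\epsilon}$, so that $\bar q_k=\zeta_r/\zeta_1$. We have

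$$
\frac{r^{-\epsilon}}{\epsilon}+\frac{r^{-1-\epsilon}}2\le\zeta_r\le\frac{(r-1/2)^{-\epsilon}}{\epsilon},
\qquad \zeta_r\le r^{-\epsilon}\zeta_1 .
$$

The first two bounds are the trapezoid and midpoint inequalities. The last follows by grouping the terms in blocks of length $r$. Thus

$$
\frac{kq_k}{\varphi(\bar q_k)}\le\frac{\psi(r)}{2\ln(\zeta_1/\zeta_r)},
\qquad \psi(r)=\frac{2\epsilon(r-1)}{r+\epsilon/2}.
$$

The right side tends to zero as $r\to\infty$. So it remains to show that $\ln(\zeta_1/\zeta_r)>\psi(r)$ for every $r\ge2$.

For $\epsilon\ge2$, this follows from $\epsilon\ln r>2\epsilon(r-1)/(r+1)\ge\psi(r)$.

For $\epsilon<2$, the midpoint bound and $\ln(1+x)\ge2x/(2+x)$ give

$$
\ln\frac{\zeta_j}{\zeta_{j+1}}\ge\frac{\epsilon}{j\big(1+\frac1{2j}\big)^{-\epsilon}+\epsilon/2}.
$$

At $j=1$ this exceeds $\psi(2)$, since $(2/3)^\epsilon+\epsilon/4<1$ on $(0,2]$ by convexity. For $j\ge2$ it is at least

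$$
\frac{\epsilon}{j+\epsilon/2}\ge\frac{\epsilon(2+\epsilon)}{(j+\epsilon/2)(j+1+\epsilon/2)}=\psi(j+1)-\psi(j).
$$

Summing over $j<r$ proves $A<1/2$.

In case (b), each ratio $q_{k+i}/q_k$ is nondecreasing in $k$, with limit $e^{-i/\kappa}$. So $\eta_k=q_k/\bar q_k$ is nonincreasing, with limit $1-e^{-1/\kappa}$. The ratio

$$
\frac{kq_k}{\varphi(\bar q_k)}=\frac{k\eta_k}{-\sum_{j<k}\ln(1-\eta_j)}
$$

is therefore less than 1 for each $k$, and it tends to $\kappa(1-e^{-1/\kappa})<1$. Hence $A<1$.

## III. Correlation decay

Assume (2). Finiteness of $A$ implies $q_0>0$.

### A. Passing through a vertex

**Lemma 1.** *Let $0<p\le1$, and suppose that $\mathbb P(Y'>t)\ge p\,\mathbb P(Y>t)$ for all $t\ge0$. Let $U$ and $U'$ be the outputs of a random vertex fed with independent copies of $Y$ and $Y'$, respectively. Then, for all real $u$,*

$$
\mathbb P(U'>u)\ge\mathbb P(U>u)^{\theta},\qquad\theta=p^{-A}.
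$$

*Proof.* The variable $Y'$ stochastically dominates $bY$, where $b$ is an independent Bernoulli$(p)$ variable. It suffices to bound the probability $z(p)$ that the output exceeds $u$ when the inputs are $b_iY_i$. Let

$$
\tau=\min\Big\{k\ge0:\sum_{i\le k}b_iY_i-w>u\Big\}.
$$

With $\bar q_\infty=0$, we have $z(p)=\sum_kq_k\mathbb P(\tau\le k)=\mathbb E\,\bar q_\tau$.

The event $\{\tau=k\}$ says exactly that $b_k=1$ and that $b_k$ is pivotal for $\{\tau\le k\}$. Russo's formula and exchangeability give

$$
p\frac{d}{dp}\mathbb P(\tau\le k)=k\,\mathbb P(\tau=k).
$$

These derivatives are nonnegative, so Tonelli's theorem shows that $z$ is absolutely continuous and may be differentiated termwise. By the definition of $A$ and concavity of $\varphi$,

$$
pz'(p)=\sum_kkq_k\mathbb P(\tau=k)\le A\,\mathbb E\varphi(\bar q_\tau)\le A\varphi(z(p)).
$$

If $0<z(1)<1$, then $0<z(p)<1$ for $p>0$, and integration gives

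$$
\ln\ln\frac1{z(p)}\le\ln\ln\frac1{z(1)}+A\ln\frac1p .
$$

This is the claim. The case $z(1)=0$ is trivial. If $z(1)=1$, then $q_0>0$ forces $\tau=0$ almost surely, so $z\equiv1$. ∎

### B. Passing through a hyperedge

**Lemma 2.** *Let $\theta\ge1$, and suppose that $\mathbb P(U'>u)\ge\mathbb P(U>u)^\theta$ for all real $u$. Let $Y$ and $Y'$ be the outputs of a random hyperedge fed with independent copies of $U$ and $U'$, respectively. Then, for all $t\ge0$,*

$$
\mathbb P(Y'>t)\le\theta^{B}\,\mathbb P(Y>t).
$$

*Proof.* Let $Q(x)=\inf\{u:\mathbb P(U>u)\le e^{-x}\}$. If $\xi$ is exponential with rate $\theta$, then $\mathbb P(Q(\xi)>u)=\mathbb P(U>u)^\theta$. By (M), we may assume that the inputs are $Q(\xi_1),Q(\xi_2),\dots$.

Let $Y^{(k)}$ be the output computed from the first $k$ inputs, with the same penalty $f$ for all $k$. Put

$$
s_k=\mathbb P(Y^{(k)}>t),\qquad y(\theta)=\sum_kh_ks_k .
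$$

By (M), $s_k$ is nonincreasing in $k$. We will show that $\theta y'\le By$.

For $k\ge1$, define

$$
Z_k=\mathbb P\big(Y^{(k)}\le t\mid f,\xi_1,\dots,\xi_{k-1}\big),\qquad u_k=\mathbb E\varphi(Z_k).
$$

Under this conditioning, $\{Y^{(k)}>t\}$ has the form $\{\xi_k<a\}$ up to a null set, where $Z_k=e^{-\theta a}$. Moreover,

$$
\int_0^a(1-\theta x)\,\theta e^{-\theta x}\,dx=\varphi(e^{-\theta a}).
$$

Differentiating the joint density of $\xi_1,\dots,\xi_k$ and using symmetry gives $\theta s_k'=ku_k$. As in Lemma 1, we may sum to obtain

$$
\theta y'=\sum_{k\ge1}kh_ku_k. \tag{7}
$$

Since $\varphi(z)\le1-z$, we have $u_k\le s_k$. Thus (7) is at most $(r_{\max}-1)y$.

For the other bound in the definition of $B$, we claim that

$$
\sum_{k=1}^mu_k\le\sum_{k=1}^m\frac{s_k}{k}\qquad(m\ge1). \tag{8}
$$

Introduce the functions

$$
V_k(z)=\sum_{j\ge1}(1-z)^j\Big(\frac1j-\frac1{j+k}\Big),\qquad 0\le z\le1.
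$$

Each is bounded, nonnegative and nonincreasing, with $V_k(1)=0$, and $V_0\equiv0$. The series for $\ln(1/z)$ gives the identity

$$
(1-z)V_k(z)=V_{k-1}(z)+\frac{1-z}{k}-\varphi(z).
$$

By (M), $Z_{k+1}\ge Z_k$, and $Z_{k+1}=1$ whenever $Y^{(k)}\le t$. Therefore

$$
\begin{aligned}
\mathbb EV_k(Z_{k+1})
&\le\mathbb E\big[\mathbf 1\{Y^{(k)}>t\}V_k(Z_k)\big]\\
&=\mathbb E\big[(1-Z_k)V_k(Z_k)\big]
=\mathbb EV_{k-1}(Z_k)+\frac{s_k}k-u_k .
\end{aligned}
$$

Summing over $k\le m$ proves (8).

Suppose that $B$ equals the second expression in its definition. Both $a_k$ and $s_k$ are nonnegative and nonincreasing. Two summations by parts, the first using (8), give

$$
\sum_{k\ge1}kh_ku_k\le\sum_{k\ge1}a_ku_k\le\sum_{k\ge1}\frac{a_k}{k}s_k\le B\sum_{k\ge0}h_ks_k .
$$

In either case $\theta y'\le By$, so $y(\theta)\le\theta^By(1)$. ∎

### C. Proof of Theorem 1

Let $D(Y,Y')$ be the least $\Delta\ge0$ such that

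$$
e^{-\Delta}\,\mathbb P(Y>t)\le\mathbb P(Y'>t)\le e^{\Delta}\,\mathbb P(Y>t)\quad\text{for all }t\ge0.
$$

When it is finite, apply Lemma 1 with $p=e^{-\Delta}$ and then Lemma 2. Repeating this with $Y$ and $Y'$ interchanged gives

$$
D(\Phi Y,\Phi Y')\le AB\cdot D(Y,Y'). \tag{9}
$$

Let $k_0$ be the least index with $h_{k_0}>0$. Let $Y^*$ be the message of a hyperedge with $k_0$ children, all childless. Every input distribution satisfies

$$
h_{k_0}q_0^{k_0}\,\mathbb P(Y^*>t)\le\mathbb P(\Phi Y>t)\le\mathbb P(Y^*>t). \tag{10}
$$

The lower bound comes from the event that the branch has exactly this shape. The upper bound follows from (M) and $U\ge-w$.

Hence $D(Y_1^-,Y_1^+)\le C_0:=-\ln(h_{k_0}q_0^{k_0})$. By (9), $D(Y_\ell^-,Y_\ell^+)\le C_0(AB)^{\ell-1}$, which implies (3).

Applying (3) to rational $t$ shows that the nested intervals shrink almost surely to a point of $[0,\infty]$. This holds simultaneously in every branch. For $T>0$, the marginal on a finite ball is a continuous function of the incoming messages. Its limit is therefore independent of the boundary condition, and the Gibbs measure is unique.

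By local convergence, conditioning outside a large ball in $\mathcal H_N$ changes the marginal of its random center by an amount whose mean tends to zero, as first $N$ and then the radius grow. A second random vertex lies outside the ball with probability $1-o(1)$. This gives asymptotic independence. ∎

## IV. Exact solution

We now take $T=0$ and integer data. We use only the following three properties.

* **(P1)** $Y_\ell^-$ and $Y_\ell^+$ almost surely have a common limit $Y$.
* **(P2)** There is $\rho<1$ with $D(\Phi^sY',Y)\le\rho^sD(Y',Y)$ for all $s$, whenever $Y'$ is integer valued and $D(Y',Y)$ is small enough.
* **(P3)** $P_{\rm n}(1)+P_{\rm h}(1)>0$, and $P_{\rm n}(k)>0$ for some $k>W$.

They hold under the hypotheses of Theorem 2, by Sec. III. In particular, the integer intervals eventually become single points, so the limiting messages satisfy the recursion and $\Phi Y$ has the law of $Y$.

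Paths, cycles and distances refer to the bipartite incidence graph. A *node* is a vertex or a hyperedge.

### A. Removing the hubs

Perform each of the following steps once, in order.

1. Absorb all degree-one vertices into their hyperedges. That is, replace $f_e(i)$ by $\min_S[f_e(i+|S|)+w(S)]$, where $S$ ranges over sets of degree-one vertices of $e$.
2. Delete each hyperedge with at most one remaining incidence. If it has one, to $v$, lower $w_v$ by the current value of $f_e(0)-f_e(1)$.
3. Select and delete each vertex of cost at most zero, shifting the arguments of its penalties accordingly.
4. Delete each hyperedge whose penalty is now constant.

Call the result $\mathcal H^*$. Any optimum of $\mathcal H^*$ extends directly to an optimum of the input. The penalties remain convex and nonincreasing, with values in $\{0,\dots,W\}$.

Call an incidence $(v,e)$ *pendant* if all other incidences of $e$ lead to degree-one vertices. If $v$ survives step 1, each pendant incidence lowers $w_v$ by at least 1. Indeed, if the optimal $S$ for $i=0$ is nonempty, one member can be dropped when $i=1$. If it is empty, use the original inequality $f_e(0)-f_e(1)\ge1$.

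Call a vertex *heavy* if it has at least $W$ pendant incidences. Call a hyperedge *heavy* if at least $W$ of its incidences lead to vertices with at least $W$ other incidences that are pendant. Steps 1–4 remove all heavy nodes.

**Lemma 3.** *There are $C,\delta>0$ such that a node with $k$ incidences fails to be heavy with probability at most $Ce^{-\delta k}$. This holds on the tree and, for large $N$, in $\mathcal H_N$.*

*Proof.* By (P3), there is a fixed finite branch of positive probability that supplies one of the $W$ required incidences. Test the unmatched stubs of the node in turn for a fresh copy of this branch.

Each test reveals a bounded number of pairs, so we can make $\Omega(k)$ tests. Convergence of the distributions and means implies that all degrees and cardinalities are $o(N)$. Only $o(N)$ stubs are therefore used, and every test succeeds with conditional probability bounded away from zero. A binomial tail bound finishes the proof. ∎

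Consequently, the sum of $e^{\delta k/2}$ over surviving nodes has expectation $O(N)$. With high probability, all degrees and cardinalities of $\mathcal H^*$ are $O(\ln N)$.

### B. Cutting determined incidences

On $\mathcal H^*$, use (6) together with $X=\max(w-\sum_iY_i,0)$. Start from the interval $J_0=[0,W]$ for every message $Y$. In round $t$, compute an interval $I_t$ for each $X$ from the incoming intervals $J_{t-1}$. Then compute an interval $J_t$ for each $Y$ from the incoming intervals $I_t$. These intervals are nested and have endpoints in $\{0,\dots,W\}$.

Run $L$ rounds, where the constant $L$ is chosen in Lemma 6. The *residue* $\mathcal R$ consists of the incidences for which $J_L$ is not a single point.

Call an incidence $(v,e)$ *safe* if $J_L=\{y\}$ for some $y$ and the ball of radius $2L+1$ around $v$ in $\mathcal H^*$ contains no cycle. To *cut* it, lower $w_v$ by $y$, and replace $v$ in $e$ by a new degree-one vertex $v'$. The cost of $v'$ is the left endpoint $\chi$ of $I_L(v\to e)$.

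**Lemma 4.** *Cut the safe incidences one after another. At each cut, an optimum of the new instance can be converted into an optimum of the old one by dynamic programming on a tree of depth at most $2L+1$.*

*Proof.* Earlier cuts replace messages by constants belonging to their round-$L$ intervals, and hence to all their earlier intervals. By induction on $t\le L$, the intervals of uncut incidences in the current instance are contained in the original ones. Thus the next incidence $(v,e)$ still has $J_L=\{y\}$. Cutting creates no cycles.

Let $\Lambda$ be the set of vertices reached from $v$ through $e$ at distances $2,4,\dots,2L$. Fix all variables outside $\Lambda$. Each hyperedge at distance $2L+1$ through $e$ meets $\Lambda$ once and sends it a message in $[0,W]$.

The recursion is exact on this tree. So the terms of the energy involving $\Lambda$ or $e$ have minimum $\Gamma(x)-yx_v$ over $x_\Lambda$, where $\Gamma$ does not depend on $x_v$.

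Let $E_0(x)$ be the sum of the other terms. After minimizing over $x_\Lambda$, the old and new energies are

$$
E_0(x)+\Gamma(x)-yx_v
\qquad\text{and}\qquad
E_0(x)+\Gamma(x)-yx_v+(\chi-y)x_{v'}.
$$

Given a new optimum, discard $x_{v'}$, keep the variables outside $\Lambda$, and optimize again on $\Lambda$. The result is an old optimum. ∎

### C. The residue on the tree

Call a hyperedge at depth $2s$ of a hyperedge branch *pivotal* if varying its message in $\{0,\dots,y^*\}$ can change the root message. Here $y^*$ is the largest possible value of $Y^*$, and all other messages at that depth keep their limiting values.

**Lemma 5.** *The expected number of pivotal hyperedges at depth $2s$ is $O(\rho^s)$.*

*Proof.* By (10) and (P3), $Y\le y^*$ almost surely and $\mathbb P(Y=y^*)>0$.

Fix $a\in\{0,y^*\}$. Replace each message at depth $2s$ by $a$, independently with probability $\eta$. This moves the input law by $O(\eta)$ in the distance $D$. By (P2), each tail probability of the root message changes by $O(\eta\rho^s)$.

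The root message moves in only one direction and has at most $W+1$ values. So it changes with probability $O(\eta\rho^s)$.

Condition on the tree, divide the probability of a change by $\eta$, and let $\eta\to0$. The limit is the number of hyperedges whose replacement alone changes the root. By Fatou's lemma, its mean is $O(\rho^s)$. By monotonicity, every pivotal hyperedge is counted for at least one choice of $a$. ∎

Apply steps 1–4 and the interval computation to the limiting tree rooted at an incidence.

**Lemma 6.** *There are constants $s$ and $L$ with the following property. Consider paths that start with the root incidence, pass alternately through $js$ hyperedges and $js$ vertices, beginning with a hyperedge, and end with one further incidence. The expected number lying entirely in $\mathcal R$ is at most $2^{-j}$.*

*Proof.* At a surviving node, the reduced rule is the original rule with the inputs from deleted neighbors fixed at their limiting values. An absorbed leaf sends its cost, and a hyperedge deleted in step 2 sends the amount subtracted there. A selected vertex sends $X=0$, and a hyperedge deleted in step 4 sends $Y=0$.

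By induction, $J_t\subseteq[Y_t^-,Y_t^+]$ on surviving incidences. In particular, $J_t\subseteq[0,y^*]$ for $t\ge1$.

A *block* is a descending path $e_0,v_0,\dots,e_{s-1},v_{s-1},e_s$ in the original tree. Its side branches are those hanging from its nodes other than $e_s$. Call the block *open* if both of the following hold.

* The side branches alone do not make any of its nodes heavy.
* Either $e_s$ is pivotal for $e_0$, or a topmost hyperedge in some side branch has $Y_{L-s}^-\ne Y_{L-s}^+$.

Suppose that a block survives and that the incidence above $e_0$ belongs to $\mathcal R$. The first condition then holds. If the second failed, with $L>s$, all side inputs would equal their limits and the input from $e_s$ would be irrelevant. Then $J_L$ at $e_0$ would be a point. So the block is open.

By Lemma 5, fix $s$ so that the expected number of blocks from a given root with pivotal $e_s$ is at most $1/4$.

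The expected number satisfying the first condition is finite. Indeed, a node with $k$ children offers $k$ continuations, and the proof of Lemma 3 contributes a factor $O(e^{-\delta k})$. By (P1) and dominated convergence, we can fix $L>s$ so that the expected number of other open blocks is at most $1/4$.

The expected number of open blocks is thus at most $1/2$. Openness does not depend on the branch rooted at $e_s$, so expectations multiply over consecutive blocks. ∎

### D. The residue on the finite hypergraph

**Lemma 7.** *With high probability, each component of $\mathcal R$ contains at most one cycle. The total length of the cycles of $\mathcal R$ is $O_P(1)$. So is the number of incidences of $\mathcal H^*$ that are neither safe nor in $\mathcal R$.*

*Proof.* Steps 1–4 and the interval computation consist of finitely many rounds in which nodes exchange symbols from a finite alphabet. Define the *type* of an incidence to be its full record of symbols in both directions. The type determines membership in $\mathcal H^*$ and in $\mathcal R$.

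A type is a function of a bounded-depth nonbacktracking unfolding. Every unfolding that can occur in $\mathcal H_N$ has positive probability in the limiting tree. Hence every possible type $\sigma$ has a limiting frequency $\pi_\sigma>0$. Its count $N_\sigma$ is $\Theta(N)$ with high probability.

For residue types $\sigma,\tau$, count the ordered pairs of distinct incidences of these types that share a hyperedge. Divide by $N_\sigma$ to obtain $M_N^{\rm h}(\sigma,\tau)$. Define $M_N^{\rm n}$ in the same way using vertices. Lemma 3 makes these counts uniformly integrable. By local convergence, the matrices converge in probability to their tree counterparts $M^{\rm h}$ and $M^{\rm n}$.

On the tree, an incidence has type $\sigma$ exactly when each side, fed the incoming symbols of $\sigma$, produces its outgoing symbols. This is the intersection of one event for each side. The two sides are therefore independent given the type.

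It follows that the expectation in Lemma 6 equals $\pi(M^{\rm h}M^{\rm n})^{js}\mathbf 1$. All entries of $\pi$ are positive, so $M^{\rm h}M^{\rm n}$ has spectral radius less than 1. Thus there are constants $C$ and $\lambda<1$ such that, with high probability,

$$
\big\|(M_N^{\rm h}M_N^{\rm n})^\ell\big\|\le C\lambda^\ell\quad\text{for all }\ell. \tag{11}
$$

Now condition on the costs, the penalties and the types of all stubs. Any matching that respects types reproduces the same records, by induction on the rounds. The conditional matching is therefore uniform within each type, independently across types. Any $O(\ln N)$ prescribed pairs, of types $\sigma_i$, occur with probability at most $(1+o(1))\prod_iN_{\sigma_i}^{-1}$.

By (11), for $\ell=O(\ln N)$, the conditional expected number of residue paths through $\ell$ hyperedges is $O(N\lambda^\ell)$. So with high probability no residue path is longer than $C'\ln N$, for a suitable constant $C'$.

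In this range, the expected number of cycles through $\ell$ hyperedges is at most

$$
(1+o(1))\operatorname{tr}\big[(M_N^{\rm h}M_N^{\rm n})^\ell\big]=O(\lambda^\ell).
$$

Their total length is therefore $O_P(1)$.

A component with two cycles contains a path with two further incidences among its nodes. Since degrees and cardinalities are $O(\ln N)$, the expected number of these configurations is

$$
\sum_{\ell\le C'\ln N}O(N\lambda^\ell)\left(\frac{\ell^2\ln^2N}{N}\right)^2=o(1).
$$

Finally, an incidence that is neither safe nor in $\mathcal R$ lies in a connected subgraph of $\mathcal H^*$ of bounded size containing a cycle. Such a subgraph with $m$ nodes has at least $m$ incidences. By Lemma 3, its nodes and stubs can be chosen in $O_P(1)N^m$ ways. Each choice occurs with conditional probability $O(N^{-m})$. This proves the last assertion. ∎

### E. Proof of Theorem 2

Perform steps 1–4, compute the intervals, and cut all safe incidences. Apart from new leaves, the remaining incidence graph consists of $\mathcal R$ and $O_P(1)$ further incidences.

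By Lemma 7, a spanning forest omits only $O_P(1)$ incidences. Enumerate the values of the vertices on those incidences, and solve each resulting forest by dynamic programming. Then undo the cuts using Lemma 4, and undo steps 1–4.

The output is optimal on every input. With high probability, there are at most $\ln N$ assignments to enumerate, and every ball used has size $(\ln N)^{O(1)}$. The running time is then $N(\ln N)^{O(1)}$. ∎

## V. Cores for unit costs

We prove the MVC statement of Theorem 3; the other follows by duality. If $q_0=1$ or $h_0=1$, the core is empty, so assume that both are less than 1. The hypothesis says that $h_k$ is nonincreasing. In particular, $h_0>0$.

Take $W=1$, so that $w=1$, $f(0)=1$ and $f(i)=0$ for $i\ge1$. Property (P3) holds, and the rules become

$$
Y=\prod_jX_j,\qquad X=\prod_i(1-Y_i).
$$

Let $G$ and $H$ be the generating functions of $q$ and $h$. The probability $y=\mathbb P(Y=1)$ evolves by $F(y)=H(x)$, where $x=G(1-y)$.

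Convexity gives $yG'(1-y)\le1-x$. Also,

$$
(1-x)H(x)=h_0-\sum_{k\ge1}(h_{k-1}-h_k)x^k
$$

has a strictly negative derivative on $(0,1)$. Hence, for $0<y<1$,

$$
\left|\frac{d\ln F}{d\ln y}\right|=\frac{yG'(1-y)H'(x)}{H(x)}\le\frac{(1-x)H'(x)}{H(x)}<1.
$$

After two steps, all iterates lie in the compact interval $[h_0,F(h_0)]\subset(0,1)$. On a neighborhood of this interval, $F$ is a strict contraction in $\ln y$. This proves (P1) and (P2), so Lemma 7 applies.

It remains to compare the core with $\mathcal R$. The GLR rules delete a hyperedge containing another hyperedge, or a vertex all of whose hyperedges contain one fixed other vertex. The size of the resulting core does not depend on the order of deletions [3]. We may therefore begin with two special cases, discarding isolated vertices as we go.

* Delete a degree-one vertex from a hyperedge that has another incidence.
* Select the vertex of a hyperedge with one incidence, and delete that vertex and all its hyperedges.

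For unit data, steps 1–4 are a sequence of these operations. Continue until neither applies, and call the result $\mathcal K$. The core is contained in $\mathcal K$.

Each operation removes, from the rules at the remaining nodes, only inputs whose intervals shrink to the neutral values $X=1$ or $Y=0$. So an operation can only shrink the round-$t$ intervals on remaining incidences.

Every node of $\mathcal K$ has at least two incidences. The intervals computed in $\mathcal K$ therefore remain $[0,1]$ in every round. The same must hold for these incidences in $\mathcal H^*$, so $\mathcal K\subseteq\mathcal R$.

With high probability, each component of $\mathcal R$ has at most one cycle. A subgraph of minimum degree two then lies within those cycles, whose total length is $O_P(1)$. ∎

## VI. Cardinality exponents below two

To prove Theorem 4, take a constant integer cost $w=j$, with $f(0)=1$ and $f(i)=0$ for $i\ge1$. A hyperedge sends $Y=1$ exactly when each of its children receives a total less than $j$. Thus $y=\mathbb P(Y=1)$ evolves by the nonincreasing map

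$$
F(y)=H(1-z_j(y)),\qquad z_j(y)=\mathbb E\,\bar q_\tau,
$$

where $\tau$ is the time of the $j$th success in Bernoulli$(y)$ trials.

Put $\alpha=\gamma-2$ and $\beta=2-\gamma_{\rm h}$, so that $\alpha\beta>1$. We have $\bar q_k\sim c_1k^{-\alpha}$ for some $c_1>0$. Since $\tau\ge j$ and $\tau/j\to1/y$, bounded convergence gives $z_j(y)\sim c_1(y/j)^\alpha$ for fixed $y>0$.

Also, $\sum_k(k+1)^{\beta-1}x^k\sim\Gamma(\beta)(1-x)^{-\beta}$ as $x\uparrow1$. Therefore $H(1-u/\kappa)\to(1+u)^{-\beta}$ as $\kappa\to\infty$, locally uniformly in $u\ge0$.

Fix $\mu>0$ and take $j=\lceil(c_1\kappa/\mu)^{1/\alpha}\rceil$. As $\kappa\to\infty$,

$$
F(y)\longrightarrow F_\infty(y)=(1+\mu y^\alpha)^{-\beta}.
$$

Let $y_0=2F_\infty(1/2)$. As $\mu\to\infty$, we have $y_0=O(\mu^{-\beta})$ and $\mu y_0^\alpha=O(\mu^{1-\alpha\beta})\to0$. So for some fixed $\mu$ and all large $\kappa$,

$$
F(1/2)<y_0<1/2<F(y_0).
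$$

By induction, $\mathbb P(Y_\ell^+>0)\ge1/2$ and $\mathbb P(Y_\ell^->0)\le y_0$ for every $\ell$. The left side of (3) is at least $1/2-y_0>0$. ∎
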